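\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\med}{\operatorname{med}}

\begin{document}

\title{Near-Optimal Strategyproof Placement of Obnoxious and Dual-Preference
UAVs under Squared-Distance Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Xu, Duan and Li introduced games in which unmanned aerial vehicles (UAVs) are
placed above a rectangle and selfish users misreport in order to repel or
attract them. We determine, to within $0.4\%$, the best ratio of a randomized
strategyproof mechanism in their obnoxious and dual-preference games, for any
number of UAVs. We assume path-loss exponent $2$, public weights and fixed
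altitudes, and take the worst case over weights and altitudes. No mechanism
that is strategyproof in expectation has a ratio below
$\gamma^*=1+\frac{2\sqrt2-2}{2\sqrt2-2+\ln 2}=1.5444\ldots$, and this bound is
exact in the obnoxious game with two equally weighted users. For any number of
users, with private locations and preference types, we give a randomized
mechanism with ratio $1.55$. For $k\ge2$ obnoxious UAVs we give a deterministic
mechanism with ratio $1.55\,k/(k-1)$. Although obnoxious UAVs are always best
placed at a corner, strategyproof mechanisms that use only corners cannot
beat $5/3$.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{} UAV that acts as a flying base station helps some ground
users and interferes with others. Its operator has to ask the users where they
are, and each user answers in his own interest. Xu, Duan and Li \cite{xu}
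modeled this situation by placement games on a rectangle. In the
\emph{obnoxious} game every user wants the UAVs far away. In the
\emph{dual-preference} game a user may want some UAVs near and others far, and
he can lie about this too. We consider path-loss exponent $\alpha=2$, which is
the free-space case and the setting of all multi-UAV results in \cite{xu}.

For these games \cite{xu} gives deterministic strategyproof mechanisms with
ratios between $2$ and $8$ (Table~\ref{tab}), and no lower bounds. It leaves
open randomized mechanisms and the dual-preference game with more than two
UAVs. All of these mechanisms put the UAVs at corners of the rectangle. This
looks harmless in the obnoxious game, where the social optimum is always at a
corner.

A small example shows what is lost. Take two adverse users at $1$ and
$-\varepsilon$ on the interval $[-1,1]$, with altitude zero and
$\varepsilon$ small. The best total utility is about $5$, attained at $-1$.
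The second user is almost indifferent between the endpoints. However, a lottery
over endpoints cannot use this fact, because he could report $-1$ at no cost.
A lottery that treats the two sides equally therefore obtains about $3$. Now
let the UAV move slightly inward whenever a user claims a strong preference.
This hurts everyone, including the claimant, so a nearly indifferent user will
not make the claim. Our main mechanism obtains about $3.24$ in this way, and we
show that little more can be gained in the worst case.

Our contributions are the following.

\begin{itemize}
\item \emph{Lower bound for all mechanisms:}
In Section~\ref{sec:lower} we prove that, at zero altitude, every mechanism
that is strategyproof in expectation has ratio at least
\begin{equation}\label{gstar}
\gamma^*=1+\frac{2\sqrt2-2}{2\sqrt2-2+\ln2}=1.5444\ldots
\end{equation}
This holds for every rectangle and every number of UAVs, provided that the
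users can be split into two groups of equal weight. For mechanisms that use
only corners the bound rises to $5/3$. We also give both bounds as functions of
the altitudes. In the obnoxious game with two equally weighted users, a
randomized mechanism attains $\gamma^*$.

\item \emph{Near-optimal randomized mechanism:}
In Section~\ref{sec:dual} we give a mechanism that is strategyproof in
expectation and has ratio $1.55<1.004\,\gamma^*$. It allows any number of users
and UAVs, any public weights, and a private preference type for each user and
each UAV.

\item \emph{Deterministic mechanisms for several obnoxious UAVs:}
In Section~\ref{sec:multi} we let a formation of $k\ge2$ UAVs imitate the
lottery, which gives ratio $1.55\,k/(k-1)$. Together with a simple rule for
even $k$, this improves the ratio of \cite{xu} for every $k\ge2$.
\end{itemize}

\begin{table}[h]
\centering
\caption{Ratios for $\alpha=2$, in the worst case over weights and altitudes.}
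\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Game & \cite{xu} (deterministic) & Our upper bound & Our lower bound\\
\hline
One obnoxious UAV & $5$ & $1.55$, randomized & $1.5444$\\
One dual-preference UAV & $8$ & $1.55$, randomized & $1.5444$\\
Two dual-preference UAVs & $4$ & $1.55$, randomized & $1.5444$\\
$k>2$ dual-preference UAVs & left open & $1.55$, randomized & $1.5444$\\
$k\ge2$ obnoxious UAVs & $2$ ($k$ even), $\frac{2k}{k-1}$ ($k$ odd)
 & $\frac{1.55k}{k-1}$, deterministic & $1.5444$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:model} sets up the model, Sections~\ref{sec:lower} to
\ref{sec:multi} present the results, and Section~\ref{sec:concl} lists what
remains open. The longer proofs are in the appendices.

\subsection{Related work}
Approximate mechanism design without money was introduced in \cite{pt}. For an
obnoxious facility on an interval, with utility equal to distance, \cite{cheng}
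gave a deterministic ratio of $3$ and a randomized ratio of $3/2$, and
\cite{fs} proved a randomized lower bound of $2/\sqrt3$. Dual preferences on an
interval were studied in \cite{fs,zou}.

The closest results are those of Ye, Mei and Zhang \cite{ye}, who maximize the
sum of squared distances on an interval. Their lottery over the endpoints has
ratio $5/3$. For the $L_2$ norm of the distances, Chan, Lin and Wang
\cite{chan} give the bounds $\sqrt{5/4}$ and $\sqrt{5/3}$. In both papers a
user ranks lotteries by expected distance, whereas the utility in \cite{xu} is
the squared distance. The two rankings agree on lotteries over the endpoints.
Hence the ratio $5/3$ carries over to our obnoxious game, where it is the best
earlier guarantee that we know of. For general lotteries the incentive
constraints differ, and we make no claim about the expected-distance model.

Several of our tools come from elsewhere. Moving inward is a form of money
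burning \cite{hr}, in which all users must burn the same amount. For a
desirable facility, \cite{gomes,nguyen} create a common penalty by lifting the
facility into an extra dimension. Our lower bound uses the envelope argument of
\cite{myerson} and the fact that co-located users cannot gain by lying together
\cite{lu}. Lemma~\ref{lem:sep} is in the spirit of the decomposition results of
\cite{hagerty,bbs}, and mixtures of binary votes go back to \cite{gibbard}.
For comparison, Drexl and Kleiner \cite{dk} show that, for regular priors, the
best anonymous strategyproof rule for a binary decision burns no money. In our
worst-case setting burning is necessary.

\section{System Model and Problem Formulation}\label{sec:model}

We center the rectangle of \cite{xu} and write it as
$I^2=[-A,A]\times[-B,B]$. User $i\in N=\{1,\dots,n\}$ has a private location
$p_i\in I^2$ and a public weight $w_i>0$, where $\sum_iw_i=1$. UAV
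$j\in\{1,\dots,k\}$ flies at a fixed altitude $Z_j\ge0$ above a point
$q_j\in I^2$ chosen by the mechanism. Toward UAV $j$, user $i$ has a type
$\theta_i^j\in\{1,2\}$ and the utility
\begin{equation}\label{util}
u_i^j=\begin{cases}
w_i\,(4A^2+4B^2-\|p_i-q_j\|^2), & \theta_i^j=1\text{ (facility user)},\\
w_i\,(\|p_i-q_j\|^2+Z_j^2), & \theta_i^j=2\text{ (adverse user)}.
\end{cases}
\end{equation}
His total utility is $u_i=\sum_ju_i^j$. In the obnoxious game all types are
$2$. In the dual-preference game the types are private. We write
$SU=\sum_i\E[u_i]$ for the social utility of a mechanism and $OPT$ for the
largest social utility of any placement.

\begin{definition}
A mechanism maps the reports to a possibly random placement
$(q_1,\dots,q_k)$. It is \emph{strategyproof} if, whatever the others report,
each user maximizes his expected utility by reporting his true location and
types. It has \emph{approximation ratio} $\gamma$ if $OPT\le\gamma\,SU$ on
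every profile.
\end{definition}

Our mechanisms treat the two coordinates separately, after scaling each side of
$I^2$ to $[-1,1]$. Utilities and $OPT$ are sums of one-dimensional terms,
multiplied by $A^2$ or $B^2$, and of nonnegative altitude terms that the
mechanism does not affect. Such constant terms leave incentives unchanged and
can only lower the ratio.\footnote{For the same reason, our upper bounds cover
the single-UAV convention of \cite{xu}, where a type 1 utility also contains
the squared altitude.} So it is enough to prove upper bounds on $[-1,1]$ at
altitude zero. A mechanism for one UAV can likewise be run separately for each
of $k$ UAVs, and it remains strategyproof with the same ratio.

For a random position $X\in[-1,1]$, define its \emph{bias} $m=-\E[X]$ and its
\emph{loss} $b=1-\E[X^2]$. Per unit of weight, a user at $x$ has expected
utility
\begin{equation}\label{mb}
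3-x^2-2xm+b\quad\text{(type 1)},\qquad\quad
1+x^2+2xm-b\quad\text{(type 2)}.
\end{equation}
Every pair with $0\le b\le1-m^2$ is realized by a lottery on the two points
$\pm\sqrt{1-b}$. We call such a pair \emph{feasible}, and we describe
randomized mechanisms by the pair that they output.

\section{Lower Bound for the Obnoxious UAV Placement Game}\label{sec:lower}

In this section all users are of type 2. The lower bounds also hold in the
dual-preference game, which contains these profiles. Let
\[
\sigma=\sqrt2-1,\qquad \zeta=\frac{\sum_jZ_j^2}{k(A^2+B^2)}.
\]

\subsection{Analysis of arbitrary strategyproof mechanisms}

\begin{theorem}\label{thm:lower}
Let $k\ge1$, and suppose that the users can be split into two groups of weight
$1/2$. Every strategyproof mechanism, deterministic or randomized, has
approximation ratio
\[
\gamma\ge1+\frac{2\sigma}{2\sigma+\ln2+\zeta}.
\]
If it places UAVs only above corners of $I^2$, then
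$\gamma\ge1+2/(3+2\zeta)$. At $\zeta=0$ these bounds are $\gamma^*$ and $5/3$.
\end{theorem}

Fix a strategyproof mechanism and let $d=(A,B)$. For $(x,s)\in[0,1]^2$, put the
first group at $xd$ and the second at $-sd$. The UAVs may be anywhere in the
rectangle. Define
\[
m(x,s)=-\frac{\E\sum_j\langle q_j,d\rangle}{k\|d\|^2}\in[-1,1],\qquad
b(x,s)=1-\frac{\E\sum_j\|q_j\|^2}{k\|d\|^2}\in[0,1].
\]
A user $i$ whose true location is $\xi d$ gets expected utility
$w_ik\|d\|^2(1+\zeta+\xi^2+2\xi m-b)$ from this outcome. For a bounded monotone
function $F$ on $(0,1)$, write
\[
\Pi_F(x)=2xF(x)-2\int_0^xF(t)\,dt .
\]
The next lemma says that the two groups cause their losses separately, so the
losses add up even when the biases cancel.

\begin{lemma}\label{lem:sep}
There are bounded nondecreasing functions $F,G$ and a constant $b^\circ\ge0$
such that, for almost every $(x,s)$,
\[
m(x,s)=F(x)-G(s),\qquad b(x,s)=b^\circ+\Pi_F(x)+\Pi_G(s).
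\]
\end{lemma}

\begin{proof}
Users at the same location rank all lotteries in the same way. If they change
their reports one at a time, no step can benefit them. So neither group gains
by a joint misreport. Therefore
\[
U(x,s):=2x\,m(x,s)-b(x,s)=\max_{x'\in[0,1]}\{2x\,m(x',s)-b(x',s)\}
\]
is convex and Lipschitz in $x$, with subgradient $2m(x,s)$. Similarly,
$V:=-2sm-b$ is convex and Lipschitz in $s$, with subgradient $-2m$. Thus $m$ is
nondecreasing in $x$ and nonincreasing in $s$. For $x<x'$ we have
$b(x',s)-b(x,s)\ge2x(m(x',s)-m(x,s))\ge0$, and likewise $b$ is nondecreasing in
$s$. Being monotone in each variable, $m$ and $b$ are Lebesgue measurable.

We now differentiate in the sense of distributions on $(0,1)^2$. The identities
$U_x=2m$ and $V_s=-2m$ give
\begin{equation}\label{pde}
b_x=2x\,m_x,\qquad b_s=-2s\,m_s .
\end{equation}
Equating the mixed derivatives of $b$ gives $(x+s)m_{xs}=0$, and so $m_{xs}=0$.
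This says that $m$ is orthogonal to all products $\varphi(x)\psi(s)$ of test
functions with $\int\varphi=\int\psi=0$. Put
\[
F(x)=\int_0^1m(x,t)\,dt,\qquad G(s)=\int_0^1F(t)\,dt-\int_0^1m(t,s)\,dt .
\]
Both functions are bounded and nondecreasing. The function $m-F(x)+G(s)$ is
orthogonal to the products above and to all functions of one variable. These
span a dense subspace of $L^2((0,1)^2)$, so it vanishes almost everywhere.

By (\ref{pde}), $b-\Pi_F(x)-\Pi_G(s)$ has zero gradient, so it equals a
constant $b^\circ$ almost everywhere. Since $b\ge0$, and $\Pi_F$ and $\Pi_G$
tend to $0$ at $0$, we have $b^\circ\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\rho=1/\gamma$ and $\delta=1-\rho$, so that $\gamma=1+\delta/\rho$.
Comparing the mechanism with placing all UAVs above $d$ or all above $-d$, we
obtain
\begin{equation}\label{approx}
(x-s)\,m(x,s)-b(x,s)\ \ge\
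\rho|x-s|-\delta\Big(1+\zeta+\frac{x^2+s^2}2\Big).
\end{equation}
Average (\ref{approx}) at $(x,s)$ and at $(s,x)$, and let $M=(F+G)/2$. By
Lemma~\ref{lem:sep}, for almost every $(x,s)$,
\begin{equation}\label{sym}
(x-s)(M(x)-M(s))-\Pi_M(x)-\Pi_M(s)\ \ge\
\rho|x-s|-\delta\Big(1+\zeta+\frac{x^2+s^2}2\Big).
\end{equation}
Put $g(s)=M(1^-)-M(s)\ge0$ and $\Gamma(s)=\int_0^sg$. Then
$\Pi_M(s)=2\Gamma(s)-2sg(s)$ and $\Pi_M(1^-)=2\Gamma(1)$. For almost every $s$,
we can let $x\to1$ through values at which (\ref{sym}) holds. This gives
\begin{equation}\label{ode}
(1+s)g(s)-2\Gamma(s)-2\Gamma(1)\ \ge\
r(s):=\rho(1-s)-\delta\Big(\zeta+\frac{3+s^2}2\Big).
\end{equation}
The left side divided by $(1+s)^3$ is the derivative of
$(\Gamma(s)+\Gamma(1))/(1+s)^2$. Since $(1+\sigma)^2=2$, integration yields
\begin{equation}\label{int}
\int_0^\sigma\frac{r(s)}{(1+s)^3}\,ds\ \le\
\frac{\Gamma(\sigma)-\Gamma(1)}2\ \le\ 0 .
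\end{equation}
The integrals of $1$, $1-s$ and $(3+s^2)/2$ against $(1+s)^{-3}$ over
$[0,\sigma]$ are $1/4$, $\sigma/2$ and $\sigma/2+(\ln2)/4$. Hence
\begin{equation}\label{value}
4\int_0^\sigma\frac{r(s)}{(1+s)^3}\,ds=2\sigma\rho-\delta(2\sigma+\ln2+\zeta),
\end{equation}
and the first bound follows.

If only corners are used, then $b\equiv0$. Since neither group gains by a joint
misreport, $m$ is then constant on $(0,1]^2$. If this constant is at most $0$,
take $x=1$ and $s\to0$ in (\ref{approx}). Otherwise take $s=1$ and $x\to0$. In
both cases $0\ge\rho-\delta(3/2+\zeta)$, which is the second bound.
\end{proof}

\subsection{An optimal mechanism for two users}

Requiring equality in (\ref{ode}) on $[0,\sigma]$ leads to the following
mechanism.

\begin{mechanism}\label{mech:two}
Let $\rho=1/\gamma^*$ and $\delta=1-\rho$. Define
\[
\phi(t)=\frac{\rho+\delta\sigma}{\sqrt2}+\delta\ln\frac{1+t}{\sqrt2}
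\ \text{ for }0\le t\le\sigma,\qquad \phi(t)=0\ \text{ for }t>\sigma,
\]
and let $M(x)=\int_0^x\phi(t)\,dt$, so that $\Pi_M(x)=\int_0^x2t\phi(t)\,dt$.
Given reports $x_1,x_2\in[-1,1]$, and with $\sgn(0)=1$, output
\[
m=\sum_{i=1}^2\sgn(x_i)\big(0.2+M(|x_i|)\big),\qquad
b=\sum_{i=1}^2\Pi_M(|x_i|).
\]
\end{mechanism}

\begin{theorem}\label{thm:two}
In the obnoxious game with two equally weighted users, Mechanism~\ref{mech:two},
run for each coordinate and each UAV, is strategyproof with approximation ratio
$\gamma^*$. At zero altitude it is therefore optimal, for every rectangle and
every $k$.
\end{theorem}

Appendix~\ref{app:two} contains the proof.

\section{Dual-Preference UAV Placement Game for Any Number of Users}
\label{sec:dual}

By (\ref{mb}), changing $(m,b)$ in the direction $(1,2t)$ helps a type 2 user
exactly when $x>t$, and a type 1 user exactly when $x<t$. We hold a separate
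vote on each such change.

\subsection{Design and analysis of strategyproof mechanism}

\begin{mechanism}\label{mech:main}
Let $\tau=2/5$. Given reports $(x_i,\theta_i)\in[-1,1]\times\{1,2\}$, say that
user $i$ \emph{objects} to $t\in[-\tau,\tau]$ if $\theta_i=2$ and $x_i\le t$,
or if $\theta_i=1$ and $x_i\ge t$. Let $W(t)$ be the weight of the users who
object to $t$, and put
\[
h(t)=\med\{0,\,3W(t)-1,\,1\},\qquad
m=\tau-\int_{-\tau}^{\tau}h(t)\,dt,\qquad
b_0=\tau^2-\int_{-\tau}^{\tau}2t\,h(t)\,dt .
\]
Output $(m,b_0+2/3)$ if the type 1 users have weight more than $1/2$, and
$(m,b_0)$ otherwise.
\end{mechanism}

When all users are of type 2, the rule has a short description. Keep the middle
third of the users by weight, and clip their locations to $[-\tau,\tau]$. Then
$m$ is the mean of the clipped locations and $b_0$ is their mean square (see
Appendix~\ref{app:one}).

\begin{theorem}\label{thm:main}
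For any number of users and UAVs, any public weights and any fixed altitudes,
Mechanism~\ref{mech:main}, run for each coordinate and each UAV, is a
randomized strategyproof mechanism with approximation ratio $31/20=1.55$. This
holds in both the dual-preference game and the obnoxious game.
\end{theorem}

For the analysis, define
\[
(v_i,\beta_i)=\begin{cases}
(-x_i,\ 22(1-x_i^2)), & \theta_i=1,\\
(x_i,\ 0), & \theta_i=2,
\end{cases}
\qquad \mu=\sum_iw_iv_i .
\]
The following lemma bounds the welfare that objections can destroy. It is
proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
If $\mu\ge0$, then
\[
62\int_{-\tau}^{\tau}(\mu-t)h(t)\,dt\ \le\
4.7(1-\mu)^2+\sum_iw_i\big(11(v_i-\mu)^2+\beta_i\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check feasibility. We have $0\le h\le1$ and $\int h=\tau-m$. Under
these constraints, $\int2t\,h(t)\,dt$ is largest when $h$ is the indicator of
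$[m,\tau]$ and smallest when it is the indicator of $[-\tau,-m]$. Hence
\begin{equation}\label{feas}
m^2\le b_0\le2\tau^2-m^2=0.32-m^2 .
\end{equation}
Since $0.32+2/3<1$, the output is feasible.

Next we prove strategyproofness. Let $\chi=1$ if the reported type 1 weight
exceeds $1/2$, and $\chi=0$ otherwise. By (\ref{mb}), a type 2 user at $x$ has
utility
\[
\int_{-\tau}^{\tau}2(t-x)h(t)\,dt-\tfrac23\chi
\]
plus a term that does not depend on the reports. His truthful report maximizes
$h(t)$ for every $t>x$, minimizes $h(t)$ for every $t<x$, and minimizes $\chi$.
For a type 1 user all signs are reversed, and so are his truthful votes. Thus
no user gains by misreporting his location, his type or both.

It remains to bound the ratio. Reflecting all locations replaces $h(t)$ by
$1-h(-t)$ for almost every $t$. This negates $m$ and $\mu$ and preserves $b_0$,
so we may assume $\mu\ge0$. Let $\kappa\in[-1,1]$ be the type 1 weight minus
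the type 2 weight, and write $a^+=\max\{a,0\}$. By (\ref{mb}), a feasible pair
$(m',b')$ has social utility $C+2\mu m'+\kappa b'$, where
\[
C=1+\sum_iw_i\big(v_i^2+\beta_i/11\big).
\]
Therefore
\[
OPT\le C+2\mu+\kappa^+,\qquad SU\ge C+2\mu m-b_0+\tfrac23\kappa^+ .
\]
We have $31\cdot\frac23>20$ and
$2\mu m-b_0=0.8\mu-0.16-2\int(\mu-t)h(t)\,dt$. With Lemma~\ref{lem:key}, this
gives
\begin{align*}
31\,SU-20\,OPT
&\ge 11C-40\mu+31(2\mu m-b_0)\\
&=6.04-15.2\mu+11\mu^2+\sum_iw_i\big(11(v_i-\mu)^2+\beta_i\big)
  -62\int_{-\tau}^{\tau}(\mu-t)h(t)\,dt\\
&\ge 6.04-15.2\mu+11\mu^2-4.7(1-\mu)^2\\
&=1.34-5.8\mu+6.3\mu^2 .
\end{align*}
This is positive, because $5.8^2=33.64<33.768=4\cdot1.34\cdot6.3$.
\end{proof}

The analysis is close to exact. For two equally weighted adverse users at $1$
and $-0.15$, the mechanism outputs $m=0.125$ and $b=0.09125$, and
$OPT/SU=2.36125/1.52625>1.547$.

\section{Extensions to Deterministic Multi-UAV Placement}\label{sec:multi}

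We return to the obnoxious game, with $k\ge2$ UAVs. If their positions
$X_1,\dots,X_k\in[-1,1]$ have mean $-m$ and mean square $1-b$, then a user at
$x$ has utility $k(1+x^2+2xm-b)$ per unit of weight. So a formation can replace
a lottery. It cannot realize every feasible pair, and rounding could destroy
strategyproofness. We avoid rounding by adding the same loss $1/k$ to every
outcome.

\begin{mechanism}\label{mech:det}
Compute $m$ and $b_0$ as in Mechanism~\ref{mech:main}. Let $Y\in[-1,1]^k$ be
the nondecreasing vector with mean $-m$ that has at most one entry outside
$\{-1,1\}$. Place UAV $j$ at
\[
X_j=-m+\eta\,(Y_j+m),\qquad\text{where}\quad
\eta=\sqrt{\frac{1-b_0-1/k-m^2}{\frac1k\sum_jY_j^2-m^2}} .
\]
\end{mechanism}

\begin{theorem}\label{thm:det}
In the obnoxious game with $k\ge2$ UAVs, Mechanism~\ref{mech:det}, run for each
coordinate, is deterministic and strategyproof with approximation ratio
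$1.55\,k/(k-1)$.
\end{theorem}

\begin{proof}
By (\ref{feas}), the numerator of $\eta^2$ is at least $0.68-1/k>0$. It is at
most the denominator, since $\frac1k\sum_jY_j^2\ge1-1/k$. Thus $0<\eta\le1$,
and every $X_j$ lies in $[-1,1]$. The positions have mean $-m$ and mean square
$1-b_0-1/k$. For all reports, the utility of user $i$ is therefore $k$ times
his utility under Mechanism~\ref{mech:main} with one UAV, minus $w_i$. This
proves strategyproofness.

Let $SU_1$ be the social utility of Mechanism~\ref{mech:main} with one UAV, and
let $OPT_1$ be the corresponding optimum. Lemma~\ref{lem:one} in
Appendix~\ref{app:one} shows that $SU_1\ge1$. Hence
\[
SU=k\,SU_1-1\ge(k-1)SU_1\ge\frac{k-1}{1.55}\,OPT_1=\frac{k-1}{1.55\,k}\,OPT.
\qedhere
\]
\end{proof}

For $k\ge15$ this ratio is below $5/3$, so at zero altitude it beats the
worst-case ratio of every corner mechanism, even a randomized one. It is below
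the ratio of \cite{xu} unless $k\in\{2,4\}$. A supermajority rule covers these
two cases.

\begin{mechanism}\label{mech:even}
Let $k$ be even and $a=\sqrt{2/3}$. If the users in $[0,1]$ have weight at
least $a$, place all UAVs at $-1$. If the users in $[-1,0)$ have weight at
least $a$, place all UAVs at $1$. Otherwise place $k/2$ UAVs at each endpoint.
\end{mechanism}

\begin{theorem}
In the obnoxious game with even $k$, Mechanism~\ref{mech:even}, run for each
coordinate, is strategyproof with approximation ratio $\gamma=2\sqrt6-3<1.9$.
\end{theorem}

\begin{proof}
A misreport can only move UAVs to the endpoint on the user's own side, so the
mechanism is strategyproof. Note that $\gamma-1=2a/(1+a)=4(1-a)/a$, and that
some optimal placement has all UAVs at one endpoint.

Suppose that all UAVs are placed at $-1$. The quantity $\gamma(1+x)^2-(1-x)^2$
is at least $\gamma-1$ on $[0,1]$ and at least $-4$ on $[-1,0)$. So its
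weighted sum over the users is nonnegative, which gives the ratio. The case of
the endpoint $1$ is symmetric.

Suppose that the UAVs are split, and assume by symmetry that
$\mu=\sum_iw_ix_i\ge0$. Let $S=\sum_{i:x_i>0}w_ix_i^2\le a$. The
Cauchy--Schwarz inequality gives $\mu\le\sqrt{aS}$. Hence
$OPT/SU\le1+2\sqrt{aS}/(1+S)\le1+2a/(1+a)=\gamma$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For path-loss exponent $2$, in the worst case over weights and altitudes, the
best randomized strategyproof ratio in the obnoxious and dual-preference games
lies between $\gamma^*=1.5444\ldots$ and $1.55$, for every number of UAVs. In
the obnoxious game, deterministic mechanisms approach this range as the number
of UAVs grows. Any ratio below $5/3$ requires placing obnoxious UAVs away from
the corners.

We have closed the gap only for two equally weighted users in the obnoxious
game, and we do not claim that $\gamma^*$ can be attained in general. The best
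deterministic ratios for small $k$ and for dual preferences remain open. So
does the case $\alpha>2$, where utilities are no longer determined by two
moments of the placement.

\appendices

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

\begin{proof}
We have $0.647<\rho<0.648$ and $0.352<\delta<0.353$. The function $\phi$ is
increasing on $[0,\sigma]$, where it satisfies $0.43<\phi<0.57$. Hence
$M\le0.57\sigma<0.24$ and $\Pi_M\le0.57\sigma^2<0.1$. So $|m|<0.88$ and
$0\le b<0.2$, and the output is feasible.

A user at $x\ge0$ who reports $x'\ge0$ gets
$0.4x+\int_0^{x'}2(x-t)\phi(t)\,dt$, plus terms that he does not affect. This
is largest at $x'=x$. Reporting $-x'<0$ causes the same loss as reporting $x'$
and a smaller bias, so it is no better. The case $x<0$ is symmetric. Thus the
mechanism is strategyproof.

For the ratio we must show that
\[
\Delta:=SU-\rho\,OPT
=\delta\Big(1+\frac{x_1^2+x_2^2}2\Big)+(x_1+x_2)m-b-\rho|x_1+x_2|\ \ge\ 0 .
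\]

\emph{Equal signs.} By symmetry let $x_1,x_2\ge0$. With $y=\min\{x,\sigma\}$ we
have $\Pi_M(x)-xM(x)\le0.57y^2-0.43xy\le0.06x$. Using $1+x_i^2\ge2x_i$ and
$(x_1+x_2)m\ge\sum_ix_i(0.4+M(x_i))$, we get
$\Delta\ge(x_1+x_2)(\delta+0.4-0.06-\rho)\ge0$.

\emph{Opposite signs.} Let the locations be $x$ and $-s$, with $x,s\ge0$. The
expression for $\Delta$ is symmetric in $x$ and $s$, so assume $x\ge s$. Then
\[
\Delta(x,s)=\delta\Big(1+\frac{x^2+s^2}2\Big)
+(x-s)(M(x)-M(s)-\rho)-\Pi_M(x)-\Pi_M(s).
\]
For $x\ne\sigma$ its derivative in $x$ is
$\delta x+M(x)-M(s)-\rho-(x+s)\phi(x)\le\delta+0.24-\rho<0$. So it suffices to
consider $x=1$. With $g(s)=M(1)-M(s)$,
\[
\frac{d}{ds}\Delta(1,s)=\rho+\delta s-g(s)-(1+s)\phi(s).
\]
This is positive for $s>\sigma$. On $[0,\sigma]$ the right side vanishes,
because it is zero at $\sigma$ and its derivative is
$\delta-(1+s)\phi'(s)=0$. Thus $\Delta(1,s)$ equals a constant $\Delta_0$ on
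$[0,\sigma]$ and is larger afterward.

Finally, $\Delta(1,s)$ is the left side of (\ref{ode}) minus $r(s)$, with
$\zeta=0$. Integrate both terms against $(1+s)^{-3}$ over $[0,\sigma]$. The
first integral is $(\Gamma(\sigma)-\Gamma(1))/2=0$, as $g$ vanishes beyond
$\sigma$. The second is zero by (\ref{value}) and (\ref{gstar}). Hence
$\Delta_0=0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
If $\mu=1$, then every $v_i=1$, nobody objects, and $h=0$. So assume that
$\ell:=1-\mu\in(0,1]$. Let $S_i\subseteq[-\tau,\tau]$ be the set of points to
which user $i$ objects. Define
\[
\omega(S)=62\int_S(\mu-t)^+dt,\qquad
T=\{t\in[-\tau,\tau]:W(t)>1/3\},\qquad J=\omega(T).
\]
We have $h=0$ outside $T$ and $0\le h\le3W-1$ on $T$. Therefore
\[
62\int_{-\tau}^{\tau}(\mu-t)h(t)\,dt\ \le\ 3\sum_iw_i\,\omega(T\cap S_i)-J
\ \le\ 3\sum_iw_i\min\{J,\omega(S_i)\}-J .
\]
Since $\sum_iw_i(v_i-\mu)=0$, it suffices to find a number $\lambda$ such that
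every user satisfies
\begin{equation}\label{point}
3\min\{J,\omega(S_i)\}\le R(v_i)+\beta_i,\quad\text{where}\quad
R(v)=J+4.7\ell^2+11(v-\mu)^2-\lambda(v-\mu).
\end{equation}

\emph{Step 1: the choice of $\lambda$.} We distinguish two cases.
\begin{itemize}
\item Case A: $J\le6.3\ell^2$. Take $\lambda=14\ell$. Then $R(v)\ge J$ for all
$v$, since $14^2<4\cdot11\cdot4.7$.
\item Case B: $J>6.3\ell^2$. Take $\lambda=15.7\ell+J/\ell$. Then
\begin{equation}\label{factor}
R(v)=(1-v)\big(J/\ell+4.7\ell+11(\mu-v)\big).
\end{equation}
For $v\le1$ the second factor is at least $J/\ell-6.3\ell>0$.
\end{itemize}
In both cases $R(v)\ge0$ for $v\le1$, and $R$ is decreasing for $v\le\mu$.

\emph{Step 2: a lower bound on $R$.} Write $J=31\ell^2y^2$ with $y\ge0$. Then
\[
R(\mu-\ell y)-3J=\ell^2\big(4.7+\lambda y/\ell-51y^2\big).
\]
In Case A we have $y<0.46$, and the concave function $4.7+14y-51y^2$ is
positive at $0$ and at $0.46$. In Case B, with $e=y-0.9$, the bracket equals
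\[
31y^3-51y^2+15.7y+4.7=31ye^2+(4.8e^2-0.77e+0.119),
\]
which is positive because $0.77^2<4\cdot4.8\cdot0.119$. Thus
$R(\mu-\ell y)\ge3J$ in both cases. It follows that
\begin{equation}\label{Rlow}
R(v)\ge3\min\{J,\ 31((\mu-v)^+)^2\}\qquad\text{for all }v\le1 .
\end{equation}
Indeed, for $v\ge\mu$ this says $R(v)\ge0$. On $[\mu-\ell y,\mu]$ the function
$R(v)-93(\mu-v)^2$ is concave and nonnegative at both ends. For
$v\le\mu-\ell y$ we have $R(v)\ge R(\mu-\ell y)\ge3J$.

\emph{Step 3: type 2 users, and type 1 users with $|v_i|\ge\tau$.} For these
users $S_i\subseteq[v_i,\infty)$, up to a single point. Hence
$\omega(S_i)\le31((\mu-v_i)^+)^2$, and (\ref{Rlow}) gives (\ref{point}).

\emph{Step 4: type 1 users with $|v_i|<\tau$.} Write $v=v_i$. Here
$S_i=[-0.4,-v]$ and $\beta_i=22(1-v^2)>18$. In Case A we have $J\le6.3$, so
$R(v)+\beta_i\ge J+18\ge3J$.

In Case B put $s=1-v$. By (\ref{factor}) and $1/\ell\ge4\mu$,
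\[
R(v)+\beta_i=\frac{sJ}{\ell}+s(26.7+6.3\mu+11v)
\ \ge\ 4s\mu\min\{J,\omega(S_i)\}+s(26.7+6.3\mu+11v).
\]
The last term is positive, so (\ref{point}) holds if $4s\mu\ge3$. Otherwise it
is enough to prove
\begin{equation}\label{last}
(3-4s\mu)\,\omega(S_i)\le s(26.7+6.3\mu+11v).
\end{equation}

Suppose that $v\ge0$, so $0.6<s\le1$ and
$\omega(S_i)=31(s-0.6)(2\mu+1.4-s)$. The inequality of arithmetic and geometric
means gives
\[
(3-4s\mu)\cdot2s(2\mu+1.4-s)\le\Big(\frac{3+2s(1.4-s)}2\Big)^2<4 .
\]
So the left side of (\ref{last}) is at most $62(s-0.6)/s$. This is less than
$26.7s$, because $26.7s^2-62s+37.2$ has negative discriminant.

Suppose that $v<0$, so $s>1$. Then $s(26.7+11v)=26.7-15.7v-11v^2\ge26.7$, and
the right side of (\ref{last}) is at least $26.7+6.3\mu$. The left side is at
most $f(\mu)=31(3-4\mu)(\mu+0.4)^2$. The function $f$ increases on $[0,11/30]$
and decreases afterward. For $\mu\le0.2$ we have $f(\mu)\le f(0.2)<25$. For
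$\mu\ge0.2$ we have $f(\mu)\le f(11/30)<27.95<26.7+6.3\mu$. This proves
(\ref{last}) and the lemma.
\end{proof}

\section{Lemma~\ref{lem:one} and its proof}\label{app:one}

\begin{lemma}\label{lem:one}
If all users are of type 2, then Mechanism~\ref{mech:main} with one UAV on
$[-1,1]$ has social utility $SU_1\ge1$.
\end{lemma}

\begin{proof}
For $0<u\le1$, let $Q(u)=\min\{t:\sum_{i:x_i\le t}w_i\ge u\}$ and
$c(u)=\med\{-\tau,Q(u),\tau\}$. Then $h(t)$ is three times the length of
$\{u\in[1/3,2/3]:Q(u)\le t\}$. Exchanging the order of integration gives
\[
m=3\int_{1/3}^{2/3}c(u)\,du,\qquad b_0=3\int_{1/3}^{2/3}c(u)^2\,du .
\]
Since $|m|\le\tau$, clipping does not increase the distance to $-m$. So
(\ref{mb}) gives
\[
SU_1-1=\int_0^1(Q+m)^2du-m^2-b_0\ \ge\ \int_0^1(c+m)^2du-m^2-b_0 .
\]
Let $c_-=\min\{c(1/3),-m\}$ and $c_+=\max\{c(2/3),-m\}$. The function $(c+m)^2$
is at least $(c_-+m)^2$ on the lower third of $[0,1]$ and at least $(c_++m)^2$
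on the upper third. Its average on the middle third is $b_0+3m^2$. Averaging
$(c-c_-)(c_+-c)\ge0$ over the middle third gives
$b_0\le(c_-+c_+)m-c_-c_+$. Therefore
\[
3(SU_1-1)\ \ge\ (c_-+m)^2+(c_++m)^2-2b_0\ \ge\ (c_-+c_+)^2+2m^2\ \ge\ 0 .
\qedhere
\]
\end{proof}

\end{document}
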